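\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\re}{{\mathbb R}}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\tr}{tr}

\title{Polytopic uncertainty for positive linear systems:\\
The optimal approximation factor under randomized Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vlassis and Jungers proved that it is NP-hard to decide whether the convex hull of $k$ nonnegative matrices contains a matrix of spectral radius larger than one. We determine how far this result can be strengthened in terms of $k$. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm approximates the largest spectral radius in the polytope within a factor $o(k/\log^2 k)$, even for zero-one matrices. Under the randomized Exponential Time Hypothesis the same holds up to a power of $\log\log k$. For nonnegative matrices the bound is tight: we give a deterministic polynomial-time algorithm with factor $O(k/\log^2 k)$. For matrices with arbitrary signs, random sampling achieves $O(k/\log k)$, which leaves a gap of one logarithm. The lower bounds carry over to the stability margin of continuous-time positive systems.
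\end{abstract}

\section{Introduction}

A basic task in robust control is to estimate how close an imperfectly known system is to instability. Consider the discrete-time system
\begin{equation}
x(t+1)=A\,x(t),\qquad A\in P=\conv\{A_1,\dots,A_k\}\subset\re^{n\times n}. \label{eq-system}
\end{equation}
In the terminology of Vlassis and Jungers \cite{VJ}, the uncertainty is \emph{fixed} if $A$ is constant along the trajectory, and \emph{switching} if it may change at every step. Write $B_z=\sum_i z_iA_i$, and let $\Delta\subset\re^k$ be the probability simplex. With fixed uncertainty, the worst growth rate of \eqref{eq-system} is
\begin{equation}
R=\max_{\pi\in\Delta}\rho(B_\pi),
\end{equation}
where $\rho$ is the spectral radius. The number $1/R$ is a stability margin: it is the supremum of the gains $\kappa$ for which every matrix in $\kappa P$ is stable. The case of \emph{positive systems}, where the $A_i$ are entrywise nonnegative, arises in population and network models. A special case of it has recently been used to measure robustness to sparse diagonal uncertainty \cite{KT}.

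Deciding whether $R>1$ is NP-hard, already for positive systems \cite[Theorem 2]{VJ}. Hardness in continuous time had been shown by Gurvits and Olshevsky \cite{GO}. The reduction in \cite{VJ} encodes the maximum of a quadratic form over the simplex, which has a polynomial-time approximation scheme \cite{BdK}. It therefore leaves open whether the margin can be computed efficiently to within, say, one percent. This leads to the following problem.

\begin{problem}[Approximate stability]
Given rational matrices $A_1,\dots,A_k$, find a number $\xi$ with $\xi\le R\le r(k)\,\xi$. For which factors $r(k)$ can this be done in time polynomial in the bit size of the input?
\end{problem}

For positive systems the barycenter of $P$ gives the factor $k$, since $R\le\rho(\sum_iA_i)\le kR$. With switching uncertainty, where the growth rate is the joint spectral radius, the same estimate holds. There Blondel and Nesterov \cite{BN} improved it to $k^{\varepsilon}$, for every fixed $\varepsilon>0$ and for arbitrary signs, by taking Kronecker powers. One might expect fixed uncertainty to be no harder.

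We show that, under standard complexity hypotheses, it is much harder. For positive systems the barycenter can be improved by a factor of order $\log^2k$, and under the randomized Gap Exponential Time Hypothesis (Gap-ETH) it cannot be improved by a factor of larger order. Table~\ref{table-recap} collects the results. All factors are measured in the number $k$ of matrices, and the dimension $n$ is unrestricted. We know of no earlier result that excludes a constant factor for $R$, or that achieves a factor $o(k/\log k)$ for all positive systems.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Fixed} & Switching\\
\hline
 & Achievable & Excluded & Achievable\\
\hline
Nonnegative & $O(k/\log^2k)$, Thm.~\ref{thm-alg} & $o(k/\log^2k)$, Thm.~\ref{thm-lower} & $k^\varepsilon$ \cite{BN}\\
\hline
Any signs & $O(k/\log k)$, Thm.~\ref{thm-signed} & $o(k/\log^2k)$, Thm.~\ref{thm-lower} & $k^\varepsilon$ \cite{BN}\\
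\hline
\end{tabular}
\caption{Polynomial-time approximation factors for the worst growth rate. The exclusions assume randomized Gap-ETH. The algorithm of Theorem~\ref{thm-signed} is randomized.}
\label{table-recap}
\end{table}

Throughout, $\log$ is to base two, inequalities between matrices are entrywise, and randomized algorithms succeed with probability at least $2/3$. We call the elements of $[k]=\{1,\dots,k\}$ \emph{letters}.

\section{Discrete-time systems with fixed uncertainty}\label{sec-lower}

In this section we prove two lower bounds. The first assumes only $P\ne NP$ and introduces the construction. The second is our main result.

Both use polytopes whose spectral radius can be written down explicitly. A \emph{stage} of length $\lambda\ge2$ is a directed graph without parallel edges, with layers $0,\dots,\lambda$, in which every edge goes from one layer to the next and carries a letter. The first and last layers are single nodes, the source and the sink. The \emph{weight} of a path, or of a word, with letters $i_1,i_2,\dots$ is $\pi_{i_1}\pi_{i_2}\cdots$. The \emph{polynomial} of a stage is the total weight of its source-to-sink paths.

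Given $N$ stages of length $\lambda$ with polynomials $p_1,\dots,p_N$, we form their \emph{ring} by identifying the sink of each stage with the source of the next, cyclically. Let $A_i$ be the adjacency matrix of the edges with letter $i$. These are zero-one matrices with disjoint supports, and
\begin{equation}
\rho(B_\pi)=\big(p_1(\pi)\cdots p_N(\pi)\big)^{1/(N\lambda)}. \label{eq-ring}
\end{equation}
Indeed, $B_\pi^{N\lambda}$ is block diagonal with one block per layer. The blocks are the cyclic shifts of one matrix product, so they have the same nonzero eigenvalues. The block of a source is the scalar $p_1(\pi)\cdots p_N(\pi)$.

\subsection{Constant factors}

\begin{theorem}\label{thm-np}
It is NP-hard to approximate $R$ within any constant factor, even for zero-one matrices.
\end{theorem}

\begin{proof}
We reduce from \textsc{label-cover}. An instance is a biregular bipartite graph $(U,U',E)$ with a relation $C_e\subseteq\Sigma^2$ on each edge. For every $\varepsilon>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labeling $U\cup U'\to\Sigma$ satisfies all relations from instances where every labeling satisfies at most a fraction $\varepsilon$ of them \cite{ALMSS,Raz,Feige}.

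The letters are the pairs $(u,a)\in(U\cup U')\times\Sigma$. For each edge $e=uv$ we take a stage of length two that has, for each $(a,a')\in C_e$, a separate path with letters $(u,a),(v,a')$. We form the ring of these stages and put $R_0=(4|U||U'|)^{-1/2}$.

Suppose that a labeling satisfies all relations. Give mass $1/(2|U|)$ to each of its letters on $U$ and $1/(2|U'|)$ to each of its letters on $U'$. Then \eqref{eq-ring} gives $R\ge R_0$.

In the other case, fix $\pi\in\Delta$ and let $\mu_u=\sum_a\pi_{(u,a)}$. If some $\mu_u$ vanishes then $\rho(B_\pi)=0$. Otherwise label the nodes independently, giving $u$ the label $a$ with probability $\pi_{(u,a)}/\mu_u$. Then $p_e(\pi)=\mu_u\mu_v\Pr[e\text{ is satisfied}]$. Applying the arithmetic-geometric mean inequality to each of the three factors, and using biregularity, we get
\[
\rho(B_\pi)^2\le\frac{\sum_{u\in U}\mu_u}{|U|}\cdot\frac{\sum_{v\in U'}\mu_v}{|U'|}\cdot\varepsilon\le\varepsilon R_0^2 .
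\]
The two cases thus differ by a factor of at least $\varepsilon^{-1/2}$.
\end{proof}

Layered graphs were used to encode satisfiability in the joint spectral radius by Tsitsiklis and Blondel \cite{TB}. Placing lettered gadgets in series is also familiar from the minimum label path problem \cite{HMS}. For the real structured singular value, large factors were excluded by Fu \cite{Fu}. That quantity involves only real eigenvalues, and the data have no sign restriction, so it is a different problem from ours.

\subsection{Nearly linear factors}

The \emph{randomized ETH} states that, for some $\eta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\eta m})$; see \cite{IPZ}. Call a formula \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma m$ clauses. The \emph{randomized Gap-ETH} \cite{Din16,MR,CCK} states that, for some $\gamma,\eta>0$, no randomized algorithm distinguishes satisfiable from $\gamma$-unsatisfiable 3-CNF formulas in time $O(2^{\eta m})$.

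\begin{theorem}\label{thm-lower}
The following hold even for zero-one matrices with disjoint supports.
\begin{enumerate}[(i)]
\item Under randomized Gap-ETH, no randomized polynomial-time algorithm approximates $R$ within a factor $o(k/\log^2k)$.
\item There is a constant $c$ such that, under randomized ETH, no randomized polynomial-time algorithm approximates $R$ within a factor $O\big(k/(\log^2k\,(\log\log k)^{c})\big)$.
\end{enumerate}
\end{theorem}

Both parts come from one reduction. Fix a rational $\gamma\in(0,1)$. For integers $1\le b\le m$ put
\begin{equation}
d=\Big\lceil\frac{8m}{\gamma b}\Big\rceil,\quad
\ell=\Big\lfloor\frac{\gamma b}{3d^2}\Big\rfloor,\quad
k=2^\ell,\quad J=d\ell,\quad w=4b, \label{eq-param}
\end{equation}
and assume that $\ell\ge3$. Then $3\le J\le\gamma b/4$. Moreover $b\le6d^2\ell/\gamma$ and $d\le9m/(\gamma b)$, so that
\begin{equation}
Jw\le\frac{24d^3\ell^2}{\gamma}=O\big((m/b)^3\log^2k\big). \label{eq-Jw}
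\end{equation}

\begin{proposition}\label{prop-red}
Given a 3-CNF formula with $m$ clauses and an integer $b$ as above, one can construct in randomized time $2^{O(b\log(2m/b))}$ a list of $k$ zero-one matrices with disjoint supports such that the following hold.
\begin{enumerate}[(a)]
\item If the formula is satisfiable, then $R\ge1/(Jw)$.
\item If it is $\gamma$-unsatisfiable, then $R\le64/k$ with probability at least $1-2^{-m}-2^{-k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Draw lists $T_1,\dots,T_J$, each consisting of $b$ clauses chosen uniformly and independently. A \emph{view} with index $j$ is a pair $(j,\alpha)$, where $\alpha$ is an assignment to the variables occurring in $T_j$ that satisfies every clause of $T_j$. There are at most $J2^{3b}\le2^w$ views. Give each view an independent, uniformly random word in $[k]^w$.

We build one stage of length $Jw$ for every set $Q$ of $b$ clauses. For each assignment $\beta$ to the variables occurring in $Q$, the stage has nodes $y_0^\beta,\dots,y_J^\beta$. Here $y_0^\beta$ is the source, $y_J^\beta$ is the sink, and the other nodes are new. For each view $(j,\alpha)$ that agrees with $\beta$ on their common variables, join $y_{j-1}^\beta$ to $y_j^\beta$ by a path with new interior nodes that spells the word of the view. The output is the ring of these stages. There are $\binom mb\le(em/b)^b$ stages, each of size $2^{O(b)}$, which gives the running time.

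\emph{Proof of (a).} A satisfying assignment restricts to one view of each index. The words of these views contain at most $Jw$ distinct letters; let $\pi$ be uniform on them. Every stage has a path through these $J$ views, of weight at least $(Jw)^{-Jw}$. Now apply \eqref{eq-ring}.

\emph{Two properties of the random choices.} Call a view \emph{heavy} for $\pi$ if its word has weight greater than $(8/k)^w$. We claim that, with probability at least $1-2^{-m}-2^{-k}$, both of the following hold.
\begin{itemize}
\item[(P1)] Any $d$ of the lists $T_j$ together miss fewer than $\gamma m/2$ clauses.
\item[(P2)] For every $\pi\in\Delta$, fewer than $k$ views are heavy.
\end{itemize}
For (P1), take a union bound over the $d$ lists and the set of missed clauses. Since $J\le e^{\gamma b/4}$, the failure probability is at most
\[
J^d\,2^m e^{-\gamma bd/2}\le2^me^{-\gamma bd/4}\le2^me^{-2m}\le2^{-m}.
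\]
For (P2), put $\nu_i=\lceil k\pi_i\rceil$. This is a nonnegative integer vector of sum at most $2k$, and there are $\binom{3k}{k}\le2^{3k}$ such vectors. The word $i_1\cdots i_w$ of a heavy view satisfies $\nu_{i_1}\cdots\nu_{i_w}>8^w$. For fixed $\nu$ and a random word this product has mean at most $2^w$, so it exceeds $8^w$ with probability at most $4^{-w}$. A union bound over $\nu$ and over sets of $k$ views shows that (P2) fails with probability at most $2^{3k}2^{wk}4^{-wk}\le2^{-k}$.

\emph{Proof of (b).} Assume (P1) and (P2). Two views \emph{clash} at a clause if they assign different values to one of its variables. They are \emph{far} if they clash at $\gamma m/d^2$ clauses or more.

Among any $d$ views with distinct indices, two are far. To see this, give each variable its value in the first of these views that assigns it, and the value zero if none does. This assignment violates at least $\gamma m$ clauses. By (P1), more than $\gamma m/2$ of them belong to one of the $d$ lists. The view of that list satisfies such a clause, so it clashes there with another of the $d$ views. There are fewer than $d^2/2$ pairs of views, so some pair is far.

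Fix $\pi\in\Delta$. Call $Q$ \emph{bad} if some far pair of heavy views clashes at no clause of $Q$. By (P2), the fraction of bad sets is at most
\[
k^2(1-\gamma/d^2)^b\le4^\ell e^{-3\ell}\le1/\ell .
\]
The $J$ views along a source-to-sink path of the stage $Q$ agree with a common $\beta$, so no two of them clash at a clause of $Q$. If $Q$ is not bad, it follows that fewer than $d=J/\ell$ of them are heavy. As $k\ge8$, the path then has weight at most $(8/k)^{Jw(1-1/\ell)}$. In a bad stage every path has weight at most one. Finally, each stage has at most $2^{3b(J+1)}\le2^{Jw}$ source-to-sink paths. Hence \eqref{eq-ring} gives
\[
\rho(B_\pi)\le2\,(8/k)^{(1-1/\ell)^2}\le2\,(8/k)^{1-2/\ell}\le\frac{16}{k}\,k^{2/\ell}=\frac{64}{k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
An approximation within a factor smaller than $k/(64Jw)$ separates the two cases of Proposition~\ref{prop-red}: we declare the formula satisfiable if $\xi>64/k$. If the approximation takes polynomial time, the whole test takes time $2^{O(b\log(2m/b))}$. A constant number of repetitions restores the success probability $2/3$.

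(i) Take $\gamma,\eta$ from the hypothesis, decreasing $\gamma$ to a rational number if necessary. Let $b=\lceil\delta m\rceil$, where the constant $\delta>0$ is so small that the test takes time $O(2^{\eta m})$. Then $\ell=\Theta(m)$, and $k/(64Jw)=\Omega(k/\log^2k)$ by \eqref{eq-Jw}. For large $m$ this exceeds any given factor $o(k/\log^2k)$.

(ii) We use the quasi-linear PCP theorem \cite{BS,Din07}. For some constants $\gamma,a>0$, it maps a 3-CNF formula with $m_0$ clauses, in polynomial time, to one with $m=O(m_0\log^am_0)$ clauses. Satisfiable formulas remain satisfiable, and the others become $\gamma$-unsatisfiable. By repeating the whole formula we may assume $m\ge m_0$. Let $b=\lceil m/\log^{a+1}m\rceil$, so that the test takes time $2^{o(m_0)}$. Then $\ell=\Theta(m/\log^{3a+3}m)$, and hence $\log\log k\sim\log m$. By \eqref{eq-Jw}, $Jw=O(\log^2k\,(\log\log k)^{3a+3})$, and we can take $c=3a+4$.
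\end{proof}

Views on random lists of clauses, and the decoding of a global assignment from views that nearly agree, are known tools; see Dinur and Manurangsi \cite{DM} and also \cite{CCK}. Property (P2) is a weighted form of the disperser property that Umans \cite{Umans} used to amplify gaps. The particular difficulty here is that \eqref{eq-ring} is a geometric mean. Heavy views on a fraction $f$ of a path can already raise this mean by a factor of about $k^f$. We therefore need $f=O(1/\log k)$, which forces order $\log k$ views on each path, each with a word of length of order $\log k$. The next section shows that neither logarithm can be removed.

\section{A matching algorithm for positive systems}\label{sec-alg}

In this section we show that the order $k/\log^2k$ in Theorem~\ref{thm-lower} is attained for nonnegative matrices. We make no attempt to optimize the constants, which are large.

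\begin{theorem}\label{thm-alg}
For nonnegative rational matrices, $R$ can be approximated within a factor $O(k/\log^2k)$ in deterministic polynomial time.
\end{theorem}

We use three standard facts. First, $z\mapsto\rho(B_z)$ is nondecreasing on nonnegative vectors, and by Kingman's theorem \cite{Kingman} it is a log-convex function of $(\log z_1,\dots,\log z_k)$. In particular, if $z$ is a coordinatewise weighted geometric mean of positive vectors $z^{(1)},z^{(2)},\dots$, then
\begin{equation}
\rho(B_z)\le\max_a\rho(B_{z^{(a)}}). \label{eq-kingman}
\end{equation}

Second, the spectral radius of one rational $n\times n$ matrix $A$, of any signs, can be estimated within a constant factor in polynomial time. For instance,
\begin{equation}
\tfrac12\rho(A)\le\tau(A)\le2\rho(A),\quad\text{where}\quad\tau(A)=\max_{1\le j\le n}|\tr A^{nj}|^{1/(nj)}. \label{eq-tau}
\end{equation}
The upper bound holds because $n^{1/n}\le2$. For the lower bound, Newton's identities show that the $j$th elementary symmetric function of the eigenvalues of $A^n$ has modulus at most $\tau(A)^{nj}$. These eigenvalues therefore have modulus at most $2\tau(A)^n$.

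Third, if $\rho(A)\ge1$ and $A$ has Frobenius norm at most $\Gamma$, then its powers satisfy, in the spectral norm,
\begin{equation}
\|A^L\|\le n(L\Gamma)^n\rho(A)^L. \label{eq-schur}
\end{equation}
To see this, split the Schur form into its diagonal and strictly triangular parts and expand the power. Every term with $n$ or more strictly triangular factors vanishes.

\subsection{The algorithm}

After clearing denominators we may assume that the $A_i$ have integer entries. Let $\sigma$ be the resulting input size. If $\sum_iA_i$ is nilpotent then $R=0$, so we assume $\rho(\sum_iA_i)\ge1$. For bounded $k$ the barycenter suffices, so we also assume that $k$ exceeds a suitable absolute constant. Let $q$ be the largest integer with $2^q\le(\log k)/72$, and put
\[
g=4^q=\Theta(\log^2k),\qquad K=2^{18\cdot2^q}\le k^{1/4}.
\]
Our aim is the factor $O(k/g)$.

If $\sigma\ge2^g$, enumeration is enough. Split the letters into $g$ groups of size at most $2k/g$. Consider the vectors $z$ that are constant on each group, where the $g$ constants are nonnegative integers of sum at most $2g$. There are at most $2^{3g}\le\sigma^3$ such vectors, and each has $\sum_iz_i\le4k$. For every $\pi\in\Delta$ one of them dominates $g\pi$: round up $g$ times the mass of each group. So the largest of the numbers $\rho(B_z)$ lies between $gR$ and $4kR$.

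From now on let $\sigma<2^g$. For $S\subseteq[k]$ and $T\ge1$ define
\[
M(S,T)=\sum_{i\notin S}A_i+T\sum_{i\in S}A_i,\qquad M(S)=M(S,K).
\]
Let $\Gamma$ be the sum of the entries of $M([k])$, and let $L=2^h$ be the least power of two with $n(L\Gamma)^n\le2^L$. Then $L$ is polynomial in $\sigma$, and \eqref{eq-schur} gives
\begin{equation}
\|M(S)^L\|\le\big(2\rho(M(S))\big)^L\quad\text{for all }S. \label{eq-power}
\end{equation}
Starting from $Z_0=\emptyset$, the algorithm performs two steps for each $j=0,\dots,h-1$.
\begin{enumerate}
\item For all $u,v\in[n]$, let $S_j(u,v)$ consist of the $\lceil\sqrt k\,\rceil$ letters $i$ for which the $(u,v)$ entry of $M(Z_j\cup\{i\})^{2^j}$ is largest. Ties are broken arbitrarily.
\item Form $Z_{j+1}$ by adding to $Z_j$ a set of at most $2\sqrt k\ln n+1$ letters that meets every $S_j(u,v)$.
\end{enumerate}
The greedy algorithm carries out step 2, since some letter always lies in at least a fraction $1/\sqrt k$ of the sets not yet met. The purpose of this step is the \emph{exchange inequality}
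\begin{equation}
\big[M(Z_j\cup\{i\})^{2^j}\big]_{uv}\le\big[M(Z_{j+1})^{2^j}\big]_{uv}\quad\text{for }i\notin S_j(u,v), \label{eq-exchange}
\end{equation}
which follows by comparing $i$ with a letter of $S_j(u,v)\cap Z_{j+1}$.

The \emph{candidates} are the sets $S_j(u,v)$ and the sets $Z_h\cup\{i\}$ for $i\in[k]$. Let
\[
V=\max\{\rho(M(S)):S\text{ is a candidate}\}.
\]
The candidates, and an estimate of $V$ within a constant factor, are computable in polynomial time. We have $|Z_h|=O(\sqrt k\log^2\sigma)=O(\sqrt k\log^4k)$, so every candidate has at most $k^{3/4}$ elements. The coefficients of the $A_i$ in $M(S)$ then sum to at most $2k$, whence
\begin{equation}
V\le2kR. \label{eq-upper}
\end{equation}
It remains to prove that $gR\le10V$.

\subsection{Analysis}

We first treat a set $H$ of letters that has a small intersection with every $S_j(u,v)$, so that step 1 never finds much of it. The exchange inequality will let us trade its letters for letters of $Z_h$.

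\begin{lemma}\label{lem-sparse}
Let $H\subseteq[k]$, let $s\ge1$ be an integer, and let $T\ge1$. Suppose that $|H\cap S_j(u,v)|\le s$ for all $j,u,v$, and that $|H|\,T^{2s}\le K$. Then $\rho(M(H,T))\le10V$.
\end{lemma}

\begin{proof}
The case $H=\emptyset$ follows from monotonicity, so let $H\neq\emptyset$. A \emph{walk} is a sequence $u_0,i_1,u_1,i_2,u_2,\dots$ of nodes in $[n]$ and letters, beginning and ending with a node. Its \emph{value} is $\prod_x[A_{i_x}]_{u_{x-1}u_x}$. Repeatedly halving a walk with $2^j$ steps, $j\le h$, gives a binary tree of \emph{pieces}, whose root is the whole walk and whose leaves are the single steps. For a non-root piece $I$ with $2^{j'}$ steps that goes from $u$ to $v$, write $S(I)=S_{j'}(u,v)$.

A \emph{marking} of a walk gives each piece a mark in $H\cup\{\bot\}$, subject to three rules.
\begin{itemize}
\item[(M1)] The mark of a leaf is its own letter or $\bot$.
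\item[(M2)] If the mark of a non-root piece $I$ lies in $S(I)$, then its parent has the same mark.
\item[(M3)] If a non-leaf piece has a mark $i\in H$, then so does at least one of its halves.
\end{itemize}
The \emph{score} of a marking is the number of leaves whose mark is not $\bot$.

\emph{Step 1: a walk in which $f$ steps have letters in $H$ has a marking of score at least $f/(2s)$.}
Define sets $O(I)\subseteq H$ from the leaves upwards. For a leaf with letter $i$ put $O(I)=\{i\}\cap H$. For a piece with halves $I',I''$ put
\[
O(I)=\big(O(I')\cap S(I')\big)\cup\big(O(I'')\cap S(I'')\big).
\]
By hypothesis $|O(I)|\le2s$. Now color each set $O(I)$ injectively with colors $1,\dots,2s$, from the root downwards. At the root the coloring is arbitrary. When passing from $I$ to a half $I'$, the letters of $O(I')\cap S(I')$ keep the colors they have in $O(I)$, and the coloring is extended injectively to the rest of $O(I')$.

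Fix a color. Mark each piece $I$ with the letter of that color in $O(I)$, or with $\bot$ if there is none. Rule (M1) is clear. Rule (M2) holds because colors are kept on $O(I')\cap S(I')$. Rule (M3) holds for the same reason, since each letter of $O(I)$ lies in $O(I')\cap S(I')$ for some half $I'$. The scores of the $2s$ markings so obtained add up to $f$, which proves the claim.

\emph{Step 2: summing over marked walks.}
For $i\in H\cup\{\bot\}$ and $0\le j\le h$ define a matrix $F_{j,i}$ as follows. Its $(u,v)$ entry is the sum of $\text{value}\cdot T^{2s\cdot\text{score}}$ over all walks with $2^j$ steps from $u$ to $v$ and all their markings with root mark $i$. The entries of $M(H,T)^L$ are sums of $\text{value}\cdot T^f$ over walks. Step 1 therefore gives
\begin{equation}
M(H,T)^L\le F_{h,\bot}+\sum_{i\in H}F_{h,i}. \label{eq-dom}
\end{equation}
Put $\epsilon=1/|H|$ and $C_j=5^{2^j-1}$, so that $C_0=1$ and $C_{j+1}=5C_j^2$. We prove by induction on $j$ that
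\begin{equation}
F_{j,\bot}\le C_j\,M(Z_j)^{2^j},\qquad F_{j,i}\le\epsilon\,C_j\,M(Z_j\cup\{i\})^{2^j}\quad(i\in H). \label{eq-ind}
\end{equation}
For $j=0$ we have $F_{0,\bot}=M(\emptyset)$ and $F_{0,i}=T^{2s}A_i\le\epsilon KA_i$, as required.

Assume \eqref{eq-ind} for some $j<h$, and define a matrix $G$ by
\[
[G]_{uv}=[F_{j,\bot}]_{uv}+\sum_{i\in H\setminus S_j(u,v)}[F_{j,i}]_{uv}.
\]
By \eqref{eq-ind} and \eqref{eq-exchange}, we have $G\le2C_jM(Z_{j+1})^{2^j}$. A marking of a walk with $2^{j+1}$ steps is determined by its root mark and its restrictions to the two halves, which are themselves markings. Values multiply and scores add. By (M2), each half is counted in $G$ unless its mark is a letter equal to the root mark. Together with (M3), this gives
\[
F_{j+1,\bot}\le G^2,\qquad F_{j+1,i}\le F_{j,i}\,G+G\,F_{j,i}+F_{j,i}^2\quad(i\in H).
\]
The first right-hand side is at most $4C_j^2M(Z_{j+1})^{2^{j+1}}$. The second is at most $(4\epsilon+\epsilon^2)C_j^2M(Z_{j+1}\cup\{i\})^{2^{j+1}}$. This proves \eqref{eq-ind} for $j+1$.

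Combining \eqref{eq-dom} and \eqref{eq-ind}, we obtain
\[
M(H,T)^L\le2\epsilon\,C_h\sum_{i\in H}M(Z_h\cup\{i\})^L.
\]
The spectral norm is monotone on nonnegative matrices, and each set $Z_h\cup\{i\}$ is a candidate. So \eqref{eq-power} yields $\rho(M(H,T))^L\le2C_h(2V)^L\le(10V)^L$.
\end{proof}

The next lemma handles any set of $s^2$ letters, while $K$ need only be exponential in $s$. This is the source of the square in $\log^2k$.

\begin{lemma}\label{lem-general}
Let $H\subseteq[k]$, let $s\ge1$ be an integer, and let $T\ge1$. If $|H|\le s^2$ and $s^2T^{4s}\le K$, then $\rho(M(H,T))\le10V$.
\end{lemma}

\begin{proof}
As long as some $S_j(u,v)$ contains more than $s$ of the remaining letters of $H$, remove those letters. This happens at most $s$ times. We obtain a partition $H=H_0\cup H_1\cup\dots\cup H_s$, with empty parts allowed. Here $H_0$ meets every $S_j(u,v)$ in at most $s$ letters, and each other part is contained in a candidate.

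Lemma~\ref{lem-sparse} gives $\rho(M(H_0,T^2))\le10V$. Since $T^{2s}\le K$, monotonicity gives $\rho(M(H_a,T^{2s}))\le V$ for $a\ge1$. The coefficient vector of $M(H,T)$ is the geometric mean of the coefficient vectors of these $s+1$ matrices, with weight $1/2$ on the first and $1/(2s)$ on each of the others. Now apply \eqref{eq-kingman}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
Let $\pi\in\Delta$ attain $R$. For $a=0,\dots,q-1$ put
\[
H^{(a)}=\{i:g\pi_i>4^a\},\qquad s_a=2^{q-a},\qquad T_a=4^{2^{a+1}}.
\]
Then $|H^{(a)}|\le s_a^2$ and $s_a^2\,T_a^{4s_a}\le4^q\,2^{16\cdot2^q}\le K$. By Lemma~\ref{lem-general}, each matrix $M(H^{(a)},T_a)$ has spectral radius at most $10V$, and so does $M(\emptyset)$. Let $z$ be the geometric mean of their coefficient vectors, with weight $2^{-a-1}$ for $M(H^{(a)},T_a)$ and the remaining weight $2^{-q}$ for $M(\emptyset)$. Then $z_i=4^{e_i}$, where $e_i$ is the number of sets $H^{(a)}$ that contain $i$. These sets are nested and $g\pi_i\le4^q$, so $z\ge g\pi$. By \eqref{eq-kingman},
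\[
gR\le\rho(B_z)\le10V.
\]
With \eqref{eq-upper} this gives $V/(2k)\le R\le10V/g$. The two bounds differ by the factor $20k/g=O(k/\log^2k)$.
\end{proof}

Normalizing the coefficients of the best candidate gives a matrix of $P$ that attains the guarantee. The coloring in Step 1 is the classical optimal coloring of a family of subtrees of a tree; see \cite{Gavril}. Much better algorithms exist when the rows of a nonnegative matrix vary independently of each other \cite{NP}. In the polytopes of Section~\ref{sec-lower}, by contrast, one letter may occur in many rows.

\section{Stability in discrete and continuous time}

In this section we restate the lower bound as a question about stability, and extend it to continuous time. Recall that a matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. For $A\ge0$ and $\kappa>0$, the Perron--Frobenius theorem shows that the Metzler matrix $\kappa A-I$ is Hurwitz if and only if $\kappa\rho(A)<1$. So $1/R$ is also the gain margin of the positive system $\dot x=(\kappa A-I)x$, $A\in P$, and Theorems \ref{thm-np}--\ref{thm-alg} apply to that margin.

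\begin{corollary}
Assume randomized Gap-ETH, and let $\psi(k)\in(0,1)$ satisfy $\psi(k)\,k/\log^2k\to\infty$. No randomized polynomial-time algorithm solves either of the following problems.
\begin{enumerate}[(i)]
\item Given $k$ nonnegative matrices, distinguish the case where some convex combination has spectral radius larger than one from the case where all have spectral radius at most $\psi(k)$.
\item Given $k$ Metzler matrices, distinguish the case where some convex combination has a positive eigenvalue from the case where all eigenvalues of all convex combinations lie within distance $\psi(k)$ of $-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the instances in the proof of Theorem~\ref{thm-lower}(i), multiplied by $2Jw$. The two cases become $R\ge2$ and $R\le128Jw/k=O((\log^2k)/k)$. The last quantity is below $\psi(k)$ for large $m$. For (ii), subtract $I$ from each matrix.
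\end{proof}

\section{Matrices with arbitrary signs}

The lower bounds apply in particular to general real matrices. The algorithm of Section~\ref{sec-alg} does not, since it compares matrices entry by entry. A standard use of a Remez-type inequality, in the spirit of the norm comparisons in \cite{Barvinok}, shows that plain Monte Carlo sampling comes within one logarithm of Theorem~\ref{thm-lower}(i).

\begin{theorem}\label{thm-signed}
For arbitrary rational matrices, $R$ can be approximated within a factor $O(k/\log k)$ in randomized polynomial time.
\end{theorem}

\begin{proof}
We draw $3k$ independent uniform points $\pi\in\Delta$ and estimate the largest $\rho(B_\pi)$ by \eqref{eq-tau}. We may assume that $k\ge2$, that the entries are integers, and that $R>0$. By \eqref{eq-tau}, there is $D\in\{n,2n,\dots,n^2\}$ such that the form $p(\pi)=\tr B_\pi^D$ satisfies $\mu:=\max_\Delta|p|\ge(R/2)^D$.

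The inequality of Brudnyi and Ganzburg \cite{BG}, applied to the $(k-1)$-dimensional convex body $\Delta$, reads as follows. If $F\subseteq\Delta$ has relative volume $\lambda>0$ and $\theta=(1-\lambda)^{1/(k-1)}$, then
\[
\mu\le\mathcal T_D\Big(\frac{1+\theta}{1-\theta}\Big)\sup_F|p|\le\Big(\frac{4}{1-\theta}\Big)^D\sup_F|p|,
\]
where $\mathcal T_D$ is the Chebyshev polynomial of degree $D$. Let $F$ be the set where $|p|\le(\ln k/(9k))^D\mu$. If $\lambda\ge1-1/k$, then $1-\theta\ge\ln k/(2k)$, which gives the contradiction $\mu\le(8/9)^D\mu$. So with probability at least $1-e^{-3}$, some sample lies outside $F$.

Polynomially many random bits suffice. The nonzero integer form $p$ does not vanish on all of $\{1,\dots,D+1\}^k$, so $\mu\ge(k(D+1))^{-D}$. Its Lipschitz constant on $\Delta$ is at most exponential in a polynomial of the input size. A uniform point of $\Delta$ is given by the spacings of $k-1$ independent uniform numbers in $[0,1]$. Truncating these numbers to a sufficiently large polynomial number of bits keeps the point in $\Delta$, and reduces $|p|$ by at most one half if the point was outside $F$. By \eqref{eq-tau}, the truncated point satisfies $\rho(B_\pi)\ge R\ln k/(72k)$.
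\end{proof}

We have not been able to close the remaining gap.

\begin{question}
Can $R$ be approximated within a factor $O(k/\log^2k)$ in randomized polynomial time for matrices with arbitrary signs?
\end{question}

\section{Conclusion}

For positive systems, and under randomized Gap-ETH, we have found the exact extent to which the NP-hardness of discrete-time stability in \cite{VJ} survives approximation: a factor $O(k/\log^2k)$ is achievable in polynomial time, and no factor of smaller order is. Under the same hypothesis, fixed uncertainty is strictly harder to approximate than switching uncertainty, for which every fixed positive power of $k$ is achievable.

The conclusion of \cite{VJ} asks about polytopes described by linear inequalities. Our lower bounds hold in that model too. Add to the ring one isolated edge for each letter, which changes no spectral radius. The polytope is then a simplex whose barycentric coordinates are entries of the matrix, so it is described by linear equations and $k$ inequalities. The best factor as a function of the dimension $n$ is a separate question, which we leave open.

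\end{document}
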